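# MINIMIZATION PRINCIPLES FOR SYSTEMS OF VARIATIONAL INEQUALITIES AND SYSTEMS OF GENERALIZED EQUILIBRIUM PROBLEMS IN HILBERT SPACES OF DIMENSION AT LEAST THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the solutions of a system of two variational inequalities, coupled through inverse-strongly monotone mappings $B_1,B_2$, are the minimizers of one function that does not depend on the constraint sets. No regularity is required of this function. Let the space have dimension at least three, and let the forward mappings $I-\mu_iB_i$ be everywhere defined, nonexpansive and nonconstant. When each inequality has its own constraint set, we prove that such a function exists if and only if the forward mappings are the partial minimizers of a polynomial of degree at most four and of an explicit form. Besides affine pairs, this gives a family of bounded rational pairs, with objectives such as $\|x-y\|^2+\|x\|^2\|y\|^2$. For a common constraint set and forward mappings that are constant on no ball, the same form is necessary on each component of the set where $B_1$ and $B_2$ point in different directions. If one component is dense, this yields a complete characterization. We also treat constant forward mappings, cyclic systems of three or more inequalities, and systems of generalized equilibrium problems whose bifunctions come from convex functions.

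**Key Words and Phrases:** System of variational inequalities, generalized equilibrium problems, inverse-strongly monotone mappings, variational characterization, ordinal potential, rigidity.

**2020 Mathematics Subject Classification:** 47J20, 49J40, 47H09, 91A14.

## 1. Introduction

Let $H$ be a real Hilbert space with $\dim H\ge3$, and write $P_C$ for the metric projection onto a nonempty closed convex set $C\subset H$. Let $B_1,B_2:H\to H$ be inverse-strongly monotone with constants $\beta_1,\beta_2$, and let $0<\mu_i\le2\beta_i$. The *forward mappings*
$$f=I-\mu_1B_1,\qquad g=I-\mu_2B_2$$
are then nonexpansive.

Given bifunctions $G_1,G_2:C\times C\to\mathbb R$, Ceng, Ansari, Schaible and Yao [4] introduced the *general system of generalized equilibrium problems*, whose unknown is a pair $(x,y)\in C\times C$:
$$\begin{cases}G_1(x,z)+\langle B_1y,z-x\rangle+\frac1{\mu_1}\langle x-y,z-x\rangle\ge0,&\forall z\in C,\\[1mm] G_2(y,z)+\langle B_2x,z-y\rangle+\frac1{\mu_2}\langle y-x,z-y\rangle\ge0,&\forall z\in C.\end{cases}\tag{1.1}$$
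For $\mu_i<2\beta_i$ they gave a strongly convergent scheme for solving it.

**Special Cases.** (1) For $G_1=G_2=0$ we obtain the *general system of variational inequalities* of Ceng, Wang and Yao [5]:
$$x=P_Cf(y),\qquad y=P_Cg(x).\tag{1.2}$$
The case $B_1=B_2$ is Verma's system [12].

(2) Let $C=H$ and $G_i(x,z)=\varphi_i(z)-\varphi_i(x)$ with $\varphi_i$ convex. Allowing $\varphi_i$ to be the indicator function of a nonempty closed convex set $C_i$, we obtain
$$x=P_{C_1}f(y),\qquad y=P_{C_2}g(x).\tag{1.3}$$
These are the limit cycles of the alternating method studied by Censor, Gibali and Reich [6].

(3) For $B_1=B_2=0$, (1.3) describes the cycles of alternating projections. They are exactly the minimizers of $\|x-y\|$ on $C_1\times C_2$ [7].

A single variational inequality governed by the gradient of a convex function is a minimization problem. It is natural to ask the same of the system.

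**Question.** For which $B_1,B_2,\mu_1,\mu_2$ is there a function $\Phi:H\times H\to\mathbb R$ whose minimizers on $C_1\times C_2$ are, for every choice of the sets, exactly the solutions of (1.3)?

We then call (1.3) *variational*. We call (1.2) *variational* if this holds for all choices with $C_1=C_2$.

The closest earlier result is due to Baillon, Combettes and Cominetti [1]. They proved that cycles of projections onto three or more sets admit no such function. On the positive side, case (3) extends to two proximal mappings [2], and affine $f,g$ with positively proportional adjoint linear parts give a weighted potential game in the sense of Monderer and Shapley [11]. Ewerhart [9] found necessary conditions on cross-derivatives for a smooth game to have an ordinal potential. We know of no earlier classification for nonlinear forward mappings.

The answer involves the polynomials
$$\begin{aligned}\Psi(x,y)={}&\gamma\|x\|^2\|y\|^2+(a_0-2\langle p,y\rangle)\|x\|^2+(b_0-2\langle q,x\rangle)\|y\|^2\\&-2\langle x,Ly\rangle-2\langle u,x\rangle-2\langle v,y\rangle,\end{aligned}\tag{1.4}$$
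where $\gamma,a_0,b_0\in\mathbb R$, $p,q,u,v\in H$, and $L$ is a bounded linear operator. Put
$$a(y)=\gamma\|y\|^2-2\langle p,y\rangle+a_0,\qquad b(x)=\gamma\|x\|^2-2\langle q,x\rangle+b_0.$$
We say that $\Psi$ *generates* $(f,g)$ on $U\times V$ if, for all $x\in U$ and $y\in V$, we have $a(y)>0$, $b(x)>0$ and
$$f(y)=\frac{\|y\|^2q+Ly+u}{a(y)},\qquad g(x)=\frac{\|x\|^2p+L^*x+v}{b(x)}.\tag{1.5}$$
Formula (1.5) says that $\nabla_x\Psi=2a(y)(x-f(y))$ and $\nabla_y\Psi=2b(x)(y-g(x))$.

Our main result, Theorem 3.1, is a local rigidity theorem for Lipschitz mappings. From it we deduce that, for nonconstant $f$ and $g$, system (1.3) is variational if and only if $(f,g)$ is generated on $H\times H$ by a polynomial (1.4). Thus, although $\Phi$ is arbitrary, the forward mappings must be rational, and yet they need not be affine. We then study (1.2), cyclic systems of any length, and (1.1) for bifunctions that come from convex functions. Dimensions one and two are not treated. For (1.2) our characterization is complete only under the additional hypotheses of Theorem 3.3.

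## 2. Preliminaries

A function $x\mapsto\alpha\|x\|^2+\langle w,x\rangle+c$ is called *spherical*. Spheres always have positive radius. For $h,s\in\mathbb R^2$ we write $h\wedge s=h_1s_2-h_2s_1$.

Let $U,V\subset H$, $f:V\to H$ and $g:U\to H$. A function $\Phi:U\times V\to\mathbb R$ is an *ordinal potential* for $(f,g)$ if, for all $x,x'\in U$ and $y,y'\in V$:

(P1) $\|x-f(y)\|<\|x'-f(y)\|$ implies $\Phi(x,y)<\Phi(x',y)$;

(P2) $\|y-g(x)\|<\|y'-g(x)\|$ implies $\Phi(x,y)<\Phi(x,y')$.

In the terminology of [11] this is a generalized ordinal potential.

**Lemma 2.1.** (i) *A nonconstant spherical polynomial on $\mathbb R^n$, $n\ge3$, is irreducible.*

(ii) *Let $s_1,s_2$ be spherical on $H$, with $s_2\not\equiv0$ and $s_2(z)=0$. If $s_1=\chi s_2$ near $z$ with $\chi$ continuous, then $s_1$ is a constant multiple of $s_2$.*

*Proof.* Part (i) holds because $\|x\|^2$ is not a product of two linear forms. For (ii), take $z=0$. The spherical function $s_1-\chi(0)s_2=(\chi-\chi(0))s_2$ is $o(\|x\|)$, so it equals $\alpha\|x\|^2$. If $\nabla s_2(0)=0$, it is even $o(\|x\|^2)$. Otherwise $s_2$ has nonzero zeros arbitrarily close to $0$. In both cases $\alpha=0$. □

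The next lemma is a local form of the spiral argument of [1, Theorem 2.1].

**Lemma 2.2.** *Let $c\in H$ and $O\subset H$. Let $\phi:O\to\mathbb R$ satisfy $\phi(x)<\phi(x')$ for all distinct $x,x'\in O$ with $\langle x-c,x'-x\rangle\ge0$. Let $x,x'\in O$ and $\|x-c\|<\|x'-c\|$. If $x\ne c$, assume that $O$ contains a curve $c+r(t)\omega(t)$ from $x$ to $x'$, where $r>0$ is affine and $\omega$ traverses a shortest arc of the unit sphere at constant speed. Then $\phi(x)<\phi(x')$.*

*Proof.* The case $x=c$ is immediate. Otherwise the curve $x(t)$ satisfies $\langle x(t)-c,\dot x(t)\rangle=r\dot r\ge\mathrm{const}>0$. Hence the hypothesis applies to consecutive points of a sufficiently fine partition. □

In the next two lemmas, $U,V\subset\mathbb R^n$ are nonempty open convex sets and $n\ge3$. For $y\in V$ and $r>0$ put
$$S(y,r)=\{x\in U:\|x-f(y)\|=r\}.$$
We call $(y,r)$ *regular* if the vectors $y-g(x)$, $x\in S(y,r)$, span a space of dimension at least two.

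**Lemma 2.3.** *Let $f:V\to\mathbb R^n$ and $g:U\to\mathbb R^n$ be Lipschitz and have an ordinal potential $\Phi$. There is a null set $Z\subset V$ with the following property. If $y\notin Z$, then $f$ is differentiable at $y$, and for each regular $(y,r)$ there is $w\in\mathbb R^n$ such that*
$$w-f'(y)^Tx\ \text{ and }\ y-g(x)\ \text{ lie on a common ray from }0,\qquad\forall x\in S(y,r).\tag{2.1}$$

*Proof.* Let $K$ be a Lipschitz constant of $f$, and let $(y_0,r_0)$ be regular. Write $x_\pm(y,r)=f(y)+r\omega_\pm$. By regularity we can choose the unit vectors $\omega_\pm$, and a basis $e_1,\dots,e_n$ of unit vectors, so that
$$x_\pm(y,r)\in U,\qquad\pm\langle y-g(x_\pm(y,r)),e_k\rangle>0\quad(k=1,\dots,n)\tag{2.2}$$
at $(y_0,r_0)$. These conditions persist on a neighborhood $Q\times J$, where $Q\subset V$ is an open parallelepiped with edges parallel to the $e_k$, and $J\subset(0,\infty)$ is a bounded open interval. Countably many such neighborhoods cover all regular pairs, so it suffices to work in one.

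We claim that there is $K'$ such that, for $(y,r),(y',r')\in Q\times J$,
$$r'>r+K'\|y'-y\|\ \Longrightarrow\ \Phi(x,y)<\Phi(x',y')\quad\forall x\in S(y,r),\ x'\in S(y',r').\tag{2.3}$$
First let $y'-y=te_k$ with $t\ne0$, and let $r'-r>2K|t|$. Put $z=x_\pm(y,(r+r')/2)$, with the sign of $t$. By (2.2), $\|y-g(z)\|<\|y'-g(z)\|$. Also $\|z-f(y')\|<r'$. Therefore
$$\Phi(x,y)<\Phi(z,y)<\Phi(z,y')<\Phi(x',y').$$
Changing one coordinate at a time proves (2.3).

Choose a dense sequence $(y_j,r_j)$ in $Q\times J$. Put $c_j=\Phi(x_+(y_j,r_j),y_j)$ and
$$\rho_j(y)=\sup\big(\{r\in J:\Phi(x_+(y,r),y)<c_j\}\cup\{\inf J\}\big).$$
By (2.3), $\rho_j$ is $K'$-Lipschitz on $Q$. By (P1), $\rho_j(y_j)=r_j$. Moreover, if $\rho_j(y)\in J$ and $x\in U$, then
$$\|x-f(y)\|<\rho_j(y)\Rightarrow\Phi(x,y)<c_j,\qquad\|x-f(y)\|>\rho_j(y)\Rightarrow\Phi(x,y)>c_j.\tag{2.4}$$

By Rademacher's theorem [8], $f$ and all the $\rho_j$ are differentiable at almost every $y\in Q$. Fix such a $y$, an index with $\rho_j(y)\in J$, and $x\in S(y,\rho_j(y))$. The function $\|x-f(\cdot)\|^2-\rho_j(\cdot)^2$ vanishes at $y$. Its gradient there is $2(w_j-f'(y)^Tx)$, where
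$$w_j=f'(y)^Tf(y)-\rho_j(y)\nabla\rho_j(y).$$
If this gradient and $y-g(x)$ were not on a common ray, some $\eta$ would satisfy
$$\langle w_j-f'(y)^Tx,\eta\rangle>0>\langle y-g(x),\eta\rangle.$$
For small $t>0$, (2.4) would give $\Phi(x,y+t\eta)>c_j>\Phi(x,y-t\eta)$. This contradicts (P2), since $y+t\eta$ is the closer of the two points to $g(x)$.

Thus (2.1) holds for $r=\rho_j(y)$. These radii are dense in $J$, because the $\rho_j$ have a common Lipschitz constant, and the $w_j$ are bounded. Passing to a limit, and approximating points of $S(y,r)$ radially, gives (2.1) for every $r\in J$. □

The following lemma is in the spirit of the classical theorem that separately rational functions are rational [3]. Its first step is the usual dimension count of the polynomial method.

**Lemma 2.4.** *Let $h:U\to\mathbb R^2$ be continuous with nowhere dense zero set, and let $\mathcal P\subset\mathbb R^n$ be infinite. Suppose that for each sphere $S$ centered in $\mathcal P$ there is a nonzero affine map $A_S:\mathbb R^n\to\mathbb R^2$ with $h\wedge A_S=0$ on $S\cap U$. Then $h\wedge s=0$ on $U$ for some nonzero pair $s$ of spherical polynomials.*

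*Proof.* Put $U'=\{x\in U:h(x)\ne0\}$. Note that $A_S\neq0$ on a dense subset of $S$. Hence
$$A_S\wedge s=0\text{ on }S\quad\Longrightarrow\quad h\wedge s=0\text{ on }S\cap U\tag{2.5}$$
for every polynomial pair $s$.

*Step 1: a polynomial relation on an open set.* Let $\mathcal E_d$ be the space of polynomials of degree at most $d$ in $x_1,\dots,x_n,\|x\|^2$. Let $m_k$ be the dimension of the space of restrictions to a sphere of ordinary polynomials of degree at most $k$, and put $M_d=m_0+\dots+m_d$.

Restriction maps $\mathcal E_k$ onto this space. Its kernel contains $\sigma\mathcal E_{k-1}$, where $\sigma=0$ is the equation of the sphere. Thus $\dim\mathcal E_d\ge M_d$. Since $M_d$ grows at most polynomially, we can fix $d$ with $M_{d+1}<2M_d$.

Choose distinct $p_1,\dots,p_{d+3}\in\mathcal P$, and $x_0\in U'$ collinear with no two of them. Take spheres $S_j$ centered at $p_j$, with radii close to $\|x_0-p_j\|$. Any two of them meet transversally at a point of $U'$. For generic radii, the hyperplanes $\{\ell_{ij}=0\}$ containing $S_i\cap S_j$, $i<j$, are distinct for each fixed $j$. These properties persist when the last radius varies in a small interval.

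Put $W_0=\mathcal E_d^2$ and
$$W_j=\{s\in W_{j-1}:A_{S_j}\wedge s=0\text{ on }S_j\}.$$
Let $s\in W_{j-1}$. On $S_j$, the function $A_{S_j}\wedge s$ is given by a polynomial of degree at most $d+1$. For $i<j$ it vanishes on $S_i\cap S_j\cap U'$, where both factors are multiples of $h$. By analyticity it vanishes on the whole sphere $S_i\cap S_j$, which is connected since $n\ge3$.

If a polynomial of degree $k$ vanishes on $S_i\cap S_j$, its restriction to $\{\ell_{ij}=0\}$ is divisible by the equation of $S_j$. So on $S_j$ it equals $\ell_{ij}$ times a polynomial of degree at most $k-1$. Repeating this argument, we find that on $S_j$ the function $A_{S_j}\wedge s$ equals $\prod_{i<j}\ell_{ij}$ times a polynomial of degree at most $d+2-j$. Consequently $\dim W_j\ge\dim W_{j-1}-m_{d+2-j}$ for $j\le d+2$, and
$$\dim W_{d+2}\ge2M_d-M_{d+1}>0.$$

Take $0\ne s\in W_{d+2}$. For $j=d+3$ the degree bound is negative, so $A_{S_{d+3}}\wedge s=0$ on $S_{d+3}$. Varying the last radius and using (2.5), we get $h\wedge s=0$ on a nonempty open set. After dividing by a common factor, we may assume that $s_1,s_2$ are coprime.

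*Step 2: the relation holds on $U$.* Let $O$ be the interior of $\{x\in U:h\wedge s=0\}$. If a sphere $S$ centered in $\mathcal P$ meets $O\cap U'$, then $A_S\wedge s$ vanishes on a relatively open part of $S$, hence on $S$. By (2.5), the density of $U'$ and continuity, $O$ contains $S\cap U$ whenever such a sphere $S$ meets $O$.

Off the line through $p_1,p_2$, the functions $\|x-p_1\|$ and $\|x-p_2\|$ belong to a local coordinate system. Any two points of a small coordinate box are joined by two moves, each preserving one of these functions. So the box is contained in $O$ or disjoint from it. The complement of a line in $U$ is connected and dense. Hence $h\wedge s=0$ on $U$. In particular, $A_S\wedge s=0$ on every sphere $S$ centered in $\mathcal P$ that meets $U'$.

*Step 3: the degree.* Now let $d$ be least with $s\in\mathcal E_d^2$, and suppose $d\ge2$. Write $s(x)=\tilde s(x,\|x\|^2)$ with $\deg\tilde s=d$, and let $\tilde s_d$ be the top homogeneous part of $\tilde s$. We use the bilinear dot product on $\mathbb C^n$.

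If $\tilde s_d(\zeta,t)=0$ whenever $\zeta\cdot\zeta=0$, then $\tilde s_d(x,t)$ is divisible by $x\cdot x$. Replacing this factor by $t$ would lower $d$. The cone $\zeta\cdot\zeta=0$ is irreducible and lies in no hyperplane. It therefore contains a vector $\zeta$ such that $\tilde s_d(\zeta,\cdot)\not\equiv0$ and $p\cdot\zeta$ takes at least $d+1$ values for $p\in\mathcal P$. Thus, for some $p\in\mathcal P$,
$$\tilde s_d(\zeta,2p\cdot\zeta)\ne0.$$
After scaling, $\zeta=(e_1-ie_2)/2$ with $e_1,e_2$ real and orthonormal. For real $c\perp e_1,e_2$ and $\rho>0$, put
$$x(z)=p+c+\rho(z\zeta+z^{-1}\bar\zeta),\qquad\Sigma(z)=z^ds(x(z)).$$
For $|z|=1$, the point $x(z)$ describes a circle on the sphere $S$ with center $p$ and squared radius $r^2=\|c\|^2+\rho^2$. Since
$$x(z)\cdot x(z)=\|p+c\|^2+\rho^2+2\rho z\,p\cdot\zeta+2\rho z^{-1}p\cdot\bar\zeta,$$
$\Sigma$ is a pair of polynomials of degree at most $2d$. Its coefficient of $z^{2d}$ is $\rho^d\tilde s_d(\zeta,2p\cdot\zeta)\ne0$, and its constant term is the conjugate of this vector.

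The common complex zeros of $s_1,s_2$ form a set of dimension at most $n-2$. Map $x\in\mathbb C^n$ to the component of $x-p$ orthogonal to $e_1,e_2$, together with $(x-p)\cdot(x-p)$. The image of the zero set lies in a proper algebraic subset of $\mathbb C^{n-1}$, while $x(z)$ is mapped to $(c,r^2)$. Hence the components of $\Sigma$ are coprime for almost all $(c,r)$.

Choose $r$ such that $S$ meets $U'$ and coprimality holds for almost all $c$ with $\|c\|<r$. Then choose such a $c$ for which $A_S$ is not identically zero on the circle. The nonzero pair $zA_S(x(z))$ has degree at most two, and $zA_S(x(z))\wedge\Sigma(z)=0$. By coprimality it is a polynomial multiple of $\Sigma$. This gives $2d\le2$, a contradiction. □

## 3. Main Results

We begin with the rigidity theorem, in which $f$ and $g$ are arbitrary Lipschitz mappings.

**Theorem 3.1.** *Let $\dim H\ge3$, let $U,V\subset H$ be nonempty open convex sets, and let $f:V\to H$ and $g:U\to H$ be nonconstant Lipschitz mappings. Then $(f,g)$ has an ordinal potential on $U\times V$ if and only if it is generated on $U\times V$ by a polynomial* (1.4).

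*Proof.* A generating polynomial equals $a(y)\|x-f(y)\|^2$ plus a function of $y$. It also equals $b(x)\|y-g(x)\|^2$ plus a function of $x$. So it is an ordinal potential.

Conversely, let $\Phi$ be an ordinal potential. In Steps 1–4 we assume $H=\mathbb R^n$. Let $Z\subset V$ be the null set of Lemma 2.3, and let $Z^*\subset U$ be the one obtained by exchanging the roles of $f$ and $g$.

*Step 1: each linear functional of $g$ is a quotient of spherical polynomials.* Consider pairs $(\pi,\tau)$, where $\pi:\mathbb R^n\to\mathbb R^2$ is linear and $\tau\in\mathbb R^2$. Put $\Lambda=V\cap\pi^{-1}(\tau)$ and $h=\pi g-\tau$. The pairs for which $\pi$ is onto and $f$ is nonconstant on $\Lambda$ form a nonempty open set, because $n\ge3$.

For fixed surjective $\pi$ and almost every $\tau$, the set $Z\cap\Lambda$ is null in $\Lambda$, by Fubini's theorem. For all but countably many $\tau$, the zero set of $h$ has empty interior. Take a pair with all these properties, and put
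$$\mathcal P=\{f(y):y\in\Lambda\setminus Z,\ f'(y)\ne0\}.$$
The derivative of a Lipschitz mapping vanishes almost everywhere on each level set [8]. If $\mathcal P$ were finite, $f|_\Lambda$ would therefore have derivative zero almost everywhere, and would be constant. So $\mathcal P$ is infinite.

Let $y$ be as in the definition of $\mathcal P$, and let $r>0$. We have $h(x)=\pi(g(x)-y)$. If $(y,r)$ is not regular, then $h(S(y,r))$ lies in a line through $0$, and a constant map $A_S$ satisfies the hypothesis of Lemma 2.4. If $(y,r)$ is regular, take $A_S(x)=\pi(w-f'(y)^Tx)$, with $w$ from (2.1). Should this map be zero, then $h=0$ on $S(y,r)$, because $w-f'(y)^Tx\ne0$ on a dense subset of the sphere. In that case any nonzero constant map will do.

By Lemma 2.4, the $2(n+2)$ products of $h_1,h_2$ with $1,x_1,\dots,x_n,\|x\|^2$ are linearly dependent on $U$. This means that every determinant formed from their values at $2(n+2)$ points vanishes. Each such determinant is a polynomial in $(\pi,\tau)$, and it vanishes on a dense subset of an open set. So the dependence holds for every $(\pi,\tau)$.

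Taking $h=(\ell g,1)$, where $\ell$ is a linear functional, we obtain $s_2\,\ell g=s_1$ with $s_1,s_2$ spherical and $s_2\not\equiv0$.

*Step 2: a common denominator.* If $\ell g=s_1/s_2$ is nonconstant, Lemma 2.1 shows that the fraction is reduced and that $s_2$ has no zero in $U$. Suppose that two nonconstant components $s_1/s_2$ and $t_1/t_2$ of $g$ have nonproportional denominators. Their sum
$$\frac{s_1t_2+t_1s_2}{s_2t_2}$$
is then reduced. By Step 1, its numerator and denominator are spherical. If $s_2,t_2$ are both nonconstant, the denominator is reducible. If, say, $t_2$ is constant, then $t_1s_2$ is spherical and reducible. Both cases contradict Lemma 2.1(i).

Using symmetry as well, we conclude that
$$f=M/a\ \text{ on }V,\qquad g=N/b\ \text{ on }U,$$
where $a>0$, $b>0$, and $a$, $b$ and the components of $M,N$ are spherical. In particular, $f$ and $g$ are real analytic. Put
$$\Psi_1(x,y)=a(y)\|x\|^2-2\langle M(y),x\rangle,\qquad\Psi_2(x,y)=b(x)\|y\|^2-2\langle N(x),y\rangle.$$
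Both polynomials are spherical in each variable.

*Step 3: comparison of $\Psi_1$ and $\Psi_2$.* Write a polynomial that is spherical in each variable as
$$\Theta=\alpha(y)\|x\|^2-2\langle E(y),x\rangle+k(y),$$
and define the linear map $[\Theta](y)$ by
$$[\Theta](y)\eta=E'(y)\eta-(\alpha'(y)\eta)f(y).$$
On a sphere centered at $f(y)$, the difference $\|x\|^2-2\langle x,f(y)\rangle$ is constant. Hence, on that sphere,
$$\nabla_y\Theta(x,y)=\mathrm{const}-2[\Theta](y)^Tx.\tag{3.1}$$
Note that $[\Psi_1]=af'$ and $\nabla_y\Psi_2=2b(x)(y-g(x))$.

We first find a point $(x,y)$ such that
$$x\ne f(y),\quad\text{and }\ g'(x)\xi,\ y-g(x)\ \text{ are linearly independent for some }\xi\perp x-f(y).\tag{3.2}$$
Choose $x$ with $g'(x)\ne0$, outside the line through two distinct values of $f$. The two corresponding hyperplanes $(x-f(y))^\perp$ are distinct. So, for all $y$ in a nonempty open set, $x\ne f(y)$ and $g'(x)$ is nonzero on $(x-f(y))^\perp$. If $\operatorname{rank}g'(x)\le2$, take $y$ in this set outside $g(x)+\operatorname{ran}g'(x)$. Otherwise the restriction has rank at least two, and any $y\ne g(x)$ in this set will do.

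Condition (3.2) is open. It therefore holds on a product of balls $U_0\times V_0$, and we may assume that $f'\ne0$ on $V_0$.

Let $x\in U_0\setminus Z^*$, $y\in V_0\setminus Z$ and $r=\|x-f(y)\|$. By (3.2), $(y,r)$ is regular. Let $A_1$ be the affine map in (2.1), and let $A_2$ be the right side of (3.1) for $\Theta=\Psi_2$. Their values are linearly dependent at each point of $S(y,r)$. So each $2\times2$ minor of $(A_1,A_2)$ is a constant multiple of the equation of the sphere. The quadratic part of such a minor has the form $\lambda_1\lambda_2-\lambda_3\lambda_4$, with linear forms $\lambda_i$. It vanishes on the nonzero subspace $\lambda_1=\lambda_3=0$, so the multiple is zero.

Thus all the minors vanish identically. By regularity, $A_2$ has two nonproportional components. Homogenizing and using unique factorization, we get $A_1=\kappa A_2$ for a constant $\kappa$. By (2.1) and $f'(y)\ne0$, we have $\kappa>0$. Comparing linear parts gives
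$$[\Psi_1](y)=\nu(y)[\Psi_2](y),\qquad\nu(y)>0.\tag{3.3}$$
The number $\nu(y)$ does not depend on $x$, since $[\Psi_1](y)\ne0$.

Take $\xi$ as in (3.2), and take $\eta\perp y-g(x)$ with $\langle g'(x)\xi,\eta\rangle\ne0$. Differentiating (3.1) along $\xi$ and using (3.3), we obtain
$$a(y)\langle f'(y)\eta,\xi\rangle=\nu(y)\,b(x)\langle g'(x)\xi,\eta\rangle\ne0.\tag{3.4}$$
In particular, $f'(y)\eta$ and $x-f(y)$ are linearly independent. So (3.2) also holds with the roles of the variables exchanged. The symmetric argument yields a number $\nu^*(x)$, independent of $y$, with
$$b(x)\langle g'(x)\xi,\eta\rangle=\nu^*(x)\,a(y)\langle f'(y)\eta,\xi\rangle.$$
Hence $\nu(y)\nu^*(x)=1$, and $\nu(y)$ is a positive constant $\nu$ on $V_0\setminus Z$.

*Step 4: the generating polynomial.* Let $\Theta=\Psi_1-\nu\Psi_2$, written as in Step 3. By (3.3) and continuity,
$$\nabla E_j=f_j\nabla\alpha\quad\text{on }V_0,\qquad j=1,\dots,n.$$
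Choose $j$ such that $f_j$ is nonconstant. We claim that $\alpha$ is constant.

If $\alpha$ has degree two, choose $c$ so that $E_j-c\alpha$ is affine. Then $(f_j-c)\nabla\alpha$ is a constant vector, while $\nabla\alpha$ ranges over an open set. This forces $f_j=c$ on $V_0$. If $\alpha$ has degree one, then $\nabla E_j$ takes its values in a line. Since $E_j$ is spherical, $\nabla E_j$ is constant, and so is $f_j$. Both conclusions contradict the choice of $j$, by analyticity.

Thus $\alpha$, and then $E$, is constant. So $\Theta=\theta(x)+k(y)$ with $\theta,k$ spherical. The polynomial
$$\Psi=\Psi_1-k(y)=\nu\Psi_2+\theta(x)$$
is spherical in each variable, so it has the form (1.4) after a constant is subtracted. It satisfies
$$\nabla_x\Psi=2a(y)(x-f(y)),\qquad\nabla_y\Psi=2\nu b(x)(y-g(x)).$$
Hence it generates $(f,g)$.

*Step 5: infinite dimension.* Choose $y_1,y_2\in V$ and $x_1,x_2\in U$ with $f(y_1)\ne f(y_2)$ and $g(x_1)\ne g(x_2)$. Let $X$ be any finite-dimensional subspace, of dimension at least three, that contains these points and their images. The restriction of $\Phi$ to $(U\cap X)\times(V\cap X)$ is an ordinal potential for $(P_Xf,P_Xg)$. This pair therefore has a generating polynomial $\Psi_X$, which we normalize by $a(y_1)=1$.

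This polynomial is unique. Indeed, $a$ and $b$ are the reduced denominators of nonconstant components of $P_Xf$ and $P_Xg$. A second normalized polynomial $\Psi_X'$ thus has weights $a$ and $cb$ for some $c>0$. Then $\Psi'_X-\Psi_X$ depends only on $y$, and $\Psi_X'-c\Psi_X$ depends only on $x$. If $c\ne1$, then $\Psi_X$ is a function of $x$ plus a function of $y$, which makes $P_Xf$ constant. So $c=1$ and $\Psi'_X=\Psi_X$.

The $\Psi_X$ are therefore compatible under restriction. They define a function of the form (1.4) on $H\times H$, with linear forms $p,q,u,v$ and a bilinear form $L$ whose continuity remains to be checked. Since $a>0$ on $V$, the form $p$ is bounded above on a ball, so it is continuous. The same holds for $q$. Next,
$$a(y)\langle f(y),x\rangle=\|y\|^2q(x)+L(x,y)+u(x),\qquad x\in H,\ y\in V.$$
Hence $L(x,y)+u(x)$ is bounded for $\|x\|\le1$ and $y$ in a ball. It follows that $L$ and $u$ are bounded, and by symmetry so is $v$. □

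From now on, $f$ and $g$ are the forward mappings of Section 1. If $\Psi$ generates $(f,g)$ on $H\times H$, the positivity of $a$ and $b$ leaves two possibilities.

(I) $\gamma=0$ and $p=q=0$. Equivalently, $B_1,B_2$ are affine and their linear parts satisfy
$$I-\mu_1L_1=c\,(I-\mu_2L_2)^*\quad\text{for some }c>0.\tag{3.5}$$

(II) $\gamma>0$. Then $f$ and $g$ are bounded, and $f(y)\to q/\gamma$ as $\|y\|\to\infty$.

**Theorem 3.2.** *Let $\dim H\ge3$ and $0<\mu_i\le2\beta_i$.*

(i) *If $f$ and $g$ are nonconstant, then* (1.3) *is variational if and only if $(f,g)$ is generated on $H\times H$ by a polynomial* (1.4). *In that case one can take $\Phi=\Psi$.*

(ii) *If one of $f,g$ is a constant $c$, then* (1.3) *is variational if and only if the other depends only on the distance to $c$.*

*Proof.* Suppose that (1.3) is variational, with function $\Phi$. Let $x\ne x'$ and $\langle x-f(y),x'-x\rangle\ge0$. For $C_1=[x,x']$ and $C_2=\{y\}$, the only solution is $(x,y)$. Hence $\Phi(x,y)<\Phi(x',y)$. By Lemma 2.2 and symmetry, $\Phi$ is an ordinal potential.

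(i) Necessity now follows from Theorem 3.1. Conversely, let $\Psi$ generate $(f,g)$. Since $a,b>0$, a point $z\in C_1\times C_2$ solves (1.3) if and only if
$$\langle\nabla\Psi(z),z'-z\rangle\ge0,\qquad\forall z'\in C_1\times C_2.\tag{3.6}$$
So every minimizer is a solution.

The solutions are the fixed points of the nonexpansive mapping $(x,y)\mapsto(P_{C_1}f(y),P_{C_2}g(x))$, and therefore form a convex set [10]. By (3.6), the derivative of $\Psi$ along a segment of solutions vanishes at its interior points. Thus $\Psi$ is constant on the solution set.

Now let $(\bar x,\bar y)$ be a solution and let $(x,y)\in C_1\times C_2$. Replace the sets by the segments $[\bar x,x]$ and $[\bar y,y]$. Then $(\bar x,\bar y)$ is still a solution, and $\Psi$ attains its minimum on the compact rectangle at a solution. Hence $\Psi(\bar x,\bar y)\le\Psi(x,y)$.

(ii) Let $f\equiv c$. The proof of necessity follows the four-point argument of [1]. Suppose that
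$$y=g(c+r_0\omega)\ne g(c+r_0\omega')=y'$$
for unit vectors $\omega,\omega'$. By (P1), the open intervals between the infimum and the supremum of $\Phi(\cdot,y)$ on different spheres centered at $c$ are disjoint. So $\Phi(\cdot,y)$ is constant on all but countably many of these spheres, and the same holds for $\Phi(\cdot,y')$. Take a nonexceptional radius $r$ close to $r_0$, and put $x=c+r\omega$, $x'=c+r\omega'$. Then (P2) gives the contradiction
$$\Phi(x,y)<\Phi(x,y')=\Phi(x',y')<\Phi(x',y)=\Phi(x,y).$$

Conversely, let $g(x)$ depend only on $\|x-c\|$, and put
$$\Phi(x,y)=2\|x-c\|+\|y-g(x)\|.$$
The unique solution is $\bar x=P_{C_1}c$, $\bar y=P_{C_2}g(\bar x)$. For $(x,y)\in C_1\times C_2$, put $\delta=\|x-c\|-\|\bar x-c\|\ge0$. Nonexpansiveness along a ray from $c$ gives $\|g(x)-g(\bar x)\|\le\delta$. Therefore
$$\Phi(x,y)\ge2\|\bar x-c\|+\delta+\|y-g(\bar x)\|\ge\Phi(\bar x,\bar y),$$
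with equality throughout only at $(\bar x,\bar y)$. □

**Example 3.1.** Let $0<\|L\|\le1$, $\mu_1=\mu_2=1$, and
$$B_1z=z-\frac{Lz}{1+\|z\|^2},\qquad B_2z=z-\frac{L^*z}{1+\|z\|^2}.$$
The mapping $z\mapsto z/(1+\|z\|^2)$ is nonexpansive, so $f$ and $g$ are $\|L\|$-Lipschitz. Hence $B_1,B_2$ are inverse-strongly monotone with constant $1/(1+\|L\|)$. For $\|L\|<1$, the parameters lie in the open range used in [4]. By Theorem 3.2, the solutions of (1.3) are exactly the global minimizers on $C_1\times C_2$ of the nonconvex polynomial
$$\|x\|^2+\|y\|^2-2\langle x,Ly\rangle+\|x\|^2\|y\|^2.$$
For $L=I$ this is $\|x-y\|^2+\|x\|^2\|y\|^2$.

In (1.2) the two unknowns share one constraint set, so one of them can no longer be frozen. The local form of Theorem 3.1 overcomes this on the open set
$$D=\{z\in H:\langle B_1z,B_2z\rangle<\|B_1z\|\,\|B_2z\|\},$$
where $B_1$ and $B_2$ point in different directions.

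**Theorem 3.3.** *Let $\dim H\ge3$ and $0<\mu_i\le2\beta_i$. Suppose that neither $f$ nor $g$ is constant on any ball.*

(i) *If* (1.2) *is variational, then for each connected component $D_0$ of $D$ there is a polynomial* (1.4) *that generates $(f,g)$ on $D_0\times D_0$.*

(ii) *Suppose that $D$ has a component that is dense in $H$, or that $D\ne\emptyset$ and $B_1,B_2$ are real analytic. Then* (1.2) *is variational if and only if $(f,g)$ is generated on $H\times H$ by a polynomial* (1.4).

*Proof.* (i) Let $\Phi$ characterize the solutions of (1.2). Suppose that $(x_0,y_0)$ satisfies
$$\langle f(y_0)-x_0,y_0-x_0\rangle<0,\qquad\langle g(x_0)-y_0,x_0-y_0\rangle<0.\tag{3.7}$$
Choose balls $U_1\ni x_0$ and $V_1\ni y_0$ such that
$$\langle f(y)-x,y'-x\rangle<0,\qquad\langle g(x)-y,x'-y\rangle<0$$
for all $x,x'\in U_1$ and $y,y'\in V_1$.

Let $x,x'\in U_1$ be distinct, let $y\in V_1$, and suppose $\langle x-f(y),x'-x\rangle\ge0$. Put $C=\operatorname{conv}\{x,x',y\}$. Testing the projection inequalities at the vertices gives $P_Cf(y)=x$ and $P_Cg(x)=y$. Thus $(x,y)$ solves (1.2) and $(x',y)$ does not, so $\Phi(x,y)<\Phi(x',y)$.

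Since $x_0\ne f(y_0)$, the curves in Lemma 2.2 stay in $U_1$ when $x,x'$ are close to $x_0$ and $y$ is close to $y_0$. By this lemma and symmetry, $\Phi$ is an ordinal potential on a product of smaller balls about $(x_0,y_0)$. By Theorem 3.1, a polynomial (1.4) generates $(f,g)$ there.

For $z\in D$, put $e=B_1z/\|B_1z\|-B_2z/\|B_2z\|$. Then $\langle B_1z,e\rangle>0>\langle B_2z,e\rangle$. If $y_0-x_0=te$, the left sides in (3.7) are
$$t^2\|e\|^2-\mu_1t\langle B_1y_0,e\rangle\qquad\text{and}\qquad t^2\|e\|^2+\mu_2t\langle B_2x_0,e\rangle.$$
So both $(z,z+te)$ and $(z-te,z)$ satisfy (3.7) for small $t>0$. It follows that $g$ and $f$ are real analytic near every point of $D$.

Take $z\in D_0$ and a small $t>0$ with $z+te\in D_0$. Let $\Psi$ generate $(f,g)$ near $(z,z+te)$. The identities (1.5), multiplied by their denominators, extend to $D_0$ by analytic continuation. Since $f$ and $g$ are constant on no ball, Lemma 2.1(ii), applied to nonconstant components, shows that $a$ and $b$ have no zeros in $D_0$. They are therefore positive on $D_0$.

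(ii) If (1.2) is variational, the identities just obtained extend to $H$ by continuity or analyticity. The positivity of $a$ and $b$ follows as before. The converse follows from Theorem 3.2(i). □

**Remark 3.1.** If $L$ in Example 3.1 is skew-adjoint, then $D=H\setminus\ker L$, which is connected and dense. So case (II) occurs under the hypotheses of Theorem 3.3(ii).

The hypothesis on $D$ cannot simply be dropped. Let $B_1=B_2=\nabla\psi$ be $\beta$-inverse-strongly monotone, and let $\mu_i<2\beta$. Then $D=\emptyset$. Every solution of (1.2) satisfies
$$\Big(\frac1{\mu_1}+\frac1{\mu_2}\Big)\|x-y\|^2\le\langle\nabla\psi(x)-\nabla\psi(y),x-y\rangle\le\frac1\beta\|x-y\|^2,$$
so $x=y$. Hence Verma's system is variational for every such $\psi$, with $\Phi=\psi(x)+\psi(y)+\|x-y\|$.

The nonlinear pairs of type (II) require long steps, as the next corollary shows.

**Corollary 3.1.** *Let $\dim H\ge3$ and $0<\mu_i<\beta_i$. Then* (1.3) *is variational if and only if $B_1,B_2$ are affine and satisfy* (3.5). *The same holds for* (1.2) *under either hypothesis of Theorem 3.3(ii).*

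*Proof.* We have $\|f(y)-f(y')\|\ge(1-\mu_1/\beta_1)\|y-y'\|$, and similarly for $g$. Thus $f$ and $g$ are injective and unbounded, which excludes (II). Apply Theorems 3.2 and 3.3. □

Next, let $m\ge3$, and let $R_i=I-\mu_iB_i:H\to H$ be nonexpansive for $i=1,\dots,m$. Consider the cyclic system
$$x_i=P_{C_i}R_ix_{i+1},\qquad i\in\mathbb Z/m\mathbb Z.\tag{3.8}$$
We call it variational if one function on $H^m$ has its solutions as minimizers on $C_1\times\dots\times C_m$, for all choices of the sets. For $R_i=I$ this is impossible by [1, Theorem 2.3]. We can list all the exceptions.

**Corollary 3.2.** *Let $\dim H\ge3$ and $m\ge3$. System* (3.8) *is variational if and only if, whenever $R_i$ is nonconstant, $R_{i+1}$ is a constant $c_i$ and $R_ix$ depends only on $\|x-c_i\|$.*

*Proof.* Suppose that (3.8) is variational. Fix $i$ and $z\in H$, and take $C_j=\{z\}$ for $j\ne i,i+1$. What remains is (1.3) for $R_i$ and the constant mapping $R_{i+1}z$. By Theorem 3.2(ii), $R_i$ depends only on the distance to $R_{i+1}z$. If $R_{i+1}$ takes two values, the coordinate argument in Step 2 of Lemma 2.4 shows that $R_i$ is locally constant off the line through them. It is then constant.

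Conversely, under the stated condition, (3.8) splits into independent blocks. Each block is either a pair covered by Theorem 3.2(ii) or a single equation $x_j=P_{C_j}c$. Add the corresponding functions, using $\|x_j-c\|$ for a single equation. □

Finally, we return to (1.1), and allow the objective to use the values of the functions that define the bifunctions. Here the nonlinear pairs disappear for all admissible steps.

**Theorem 3.4.** *Let $\dim H\ge3$ and $0<\mu_i\le2\beta_i$, and let $f,g$ be nonconstant. Consider* (1.1) *with $C=H$ and $G_i(x,z)=\varphi_i(z)-\varphi_i(x)$. The following are equivalent.*

(i) *There is $\Phi:H\times H\times\mathbb R^2\to\mathbb R$ such that, for all continuous convex $\varphi_1,\varphi_2$, the solutions of* (1.1) *are exactly the minimizers of $\Phi(x,y,\varphi_1(x),\varphi_2(y))$.*

(ii) *$B_1,B_2$ are affine and satisfy* (3.5).

*Proof.* Assume (ii), and let $\Psi$ be the generating polynomial of type (I). Nonexpansiveness gives $\|L\|\le\min\{a_0,b_0\}$, so $\Psi$ is convex. System (1.1) is the optimality condition for
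$$\Psi(x,y)+2a_0\mu_1\varphi_1(x)+2b_0\mu_2\varphi_2(y).$$
This proves (i).

Assume (i), and fix $y\in H$ and $t\in\mathbb R$. Let $x\ne x'$ and $s,s'\in\mathbb R$ satisfy
$$\mu_1(s'-s)\ge\langle f(y)-x,x'-x\rangle.\tag{3.9}$$
Put
$$\varphi_1=s+\frac{\langle f(y)-x,\cdot-x\rangle}{\mu_1}+k\|\cdot-x\|,\qquad\varphi_2=t+\frac{\langle g(x)-y,\cdot-y\rangle}{\mu_2},$$
where $k\ge0$ is chosen so that $\varphi_1(x')=s'$. Then $(x,y)$ solves (1.1). The pair $(x',y)$ does not, because for fixed $y$ the first inequality has a unique solution. Hence
$$\Phi(x,y,s,t)<\Phi(x',y,s',t).\tag{3.10}$$

Put $J(x,s)=2\mu_1s+\|x-f(y)\|^2$. Condition (3.9) reads
$$J(x',s')-J(x,s)\ge\|x'-x\|^2.$$
Suppose only that $J(x,s)<J(x',s')$ and $x\ne x'$. Join the two pairs by the path along which both $x$ and $J$ are affine. Consecutive points of a fine partition satisfy (3.9), so (3.10) still holds. If $x=x'$, insert a pair with a different first coordinate and an intermediate value of $J$.

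By symmetry, the function
$$\big((x,\sigma),(y,\tau)\big)\mapsto\Phi\Big(x,y,\frac{\sigma^2}{2\mu_1},\frac{\tau^2}{2\mu_2}\Big)$$
is an ordinal potential for the mappings $(y,\tau)\mapsto(f(y),0)$ and $(x,\sigma)\mapsto(g(x),0)$ on $H\oplus\mathbb R$. By Theorem 3.1, this pair is of type (I) or (II). In case (II), letting $\tau\to\infty$ gives $(f(y),0)=q/\gamma$ for every $y$, contrary to the hypothesis. So (I) holds, and restriction to $H$ gives (ii). □

## References

[1] J.-B. Baillon, P.L. Combettes, R. Cominetti, *There is no variational characterization of the cycles in the method of periodic projections*, J. Funct. Anal., **262**(2012), 400-408.

[2] H.H. Bauschke, P.L. Combettes, S. Reich, *The asymptotic behavior of the composition of two resolvents*, Nonlinear Anal., **60**(2005), 283-301.

[3] S. Bochner, W.T. Martin, *Several Complex Variables*, Princeton University Press, Princeton, 1948.

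[4] L.-C. Ceng, Q.H. Ansari, S. Schaible, J.-C. Yao, *Iterative methods for generalized equilibrium problems, systems of general generalized equilibrium problems and fixed point problems for nonexpansive mappings in Hilbert spaces*, Fixed Point Theory, **12**(2011), No. 2, 293-308.

[5] L.C. Ceng, C.Y. Wang, J.C. Yao, *Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities*, Math. Meth. Oper. Res., **67**(2008), 375-390.

[6] Y. Censor, A. Gibali, S. Reich, *A von Neumann alternating method for finding common solutions to variational inequalities*, Nonlinear Anal., **75**(2012), 4596-4603.

[7] W. Cheney, A.A. Goldstein, *Proximity maps for convex sets*, Proc. Amer. Math. Soc., **10**(1959), 448-450.

[8] L.C. Evans, R.F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[9] C. Ewerhart, *Ordinal potentials in smooth games*, Econom. Theory, **70**(2020), 1069-1100.

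[10] K. Goebel, W.A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, Cambridge, 1990.

[11] D. Monderer, L.S. Shapley, *Potential games*, Games Econom. Behav., **14**(1996), 124-143.

[12] R.U. Verma, *Iterative algorithms and a new system of nonlinear quasivariational inequalities*, Adv. Nonlinear Var. Inequal., **4**(2001), 117-124.
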